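\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Ltwoe}{\boldsymbol{\rm L}_{2e}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Wd}{\mathcal{W}}
\newcommand{\ad}{\operatorname{ad}}

\title{\LARGE \bf Plug-and-Play Synchronisation of Heterogeneous Dynamical
Networks and the Limits of Distributed Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies what locally verifiable conditions can guarantee about output synchronisation when adjacent agents satisfy a relative dissipativity inequality with a shortage of output passivity. First, an explicit two-hop condition is constructed under which a network with a designed topology grows one agent at a time, without rewiring. Each newcomer brings $m$ links, possibly parallel, and no agent carries more than $6m$. For infinitely many $m$, every network that passes has algebraic connectivity at least $m-20\sqrt m$, which is optimal to leading order. Synchronisation follows with size-independent gains, provided that the coupling sector and the agent mismatch obey an explicit size-independent bound. With $m$ links per newcomer and at most $\Delta$ per agent, a scalable condition of some fixed radius exists if and only if $m\ge2$ and $\Delta>2m$. Second, for a prescribed network of anonymous agents, the connectivity that can be certified within a given radius is characterised by finite coverings of the graph. It is positive exactly when an associated group has property~$(\tau)$. Positivity reduces to a rank test for planar graphs and is undecidable in general. Goodwin oscillators illustrate the results.
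\end{abstract}

\section{Introduction}
Oscillators that exchange relative outputs over a graph arise in gene regulation, power networks and multi-vehicle systems. Dissipativity theory guarantees their synchronisation from coarse input--output information, both for identical agents \cite{stan,sas} and for non-identical ones \cite{franci,sks25}. A typical criterion asks that the coupling gain, multiplied by the algebraic connectivity $\lambda_2$ of the graph, exceed the shortage of passivity of the agents. A bounded-degree network meets such a criterion at all sizes only if it is an expander; see also \cite{tegling}.

The quantity $\lambda_2$ is global, and it changes whenever an agent joins. This has motivated \emph{distributed conditions}, which each agent checks in its own neighbourhood. For agents described by an input passivity index, plug-and-play conditions are available \cite{sks26}. Su, Carrasco, Esnaola and Su \cite{source} obtained a distributed condition for the harder case of a shortage of \emph{output} passivity, which includes Goodwin oscillators. Their aim was a test suited to large and changing networks.

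However, under such a shortage their condition holds on only finitely many topologies with a given bound on the number of neighbours (Remark~\ref{rem:source}). Two questions therefore remain. Can any distributed condition guarantee synchronisation of a sparse network that keeps growing, with gains fixed in advance? And which prescribed networks can be certified locally at all?

This paper answers both. Theorem~\ref{thm:pnp} gives a two-hop condition under which a designed network can always accept one more agent, no existing link is changed, and $\lambda_2$ stays within a factor $1-O(m^{-1/2})$ of the best value possible with $m$ links per newcomer. Theorem~\ref{thm:budget} finds all link budgets for which scalable growth can be verified locally. They are the same as for a central planner. Theorem~\ref{thm:limit} characterises the networks that anonymous agents can certify within a given radius. Its corollaries treat planar graphs, random regular graphs and computability. Throughout, our sufficient conditions restrict the sector width and the mismatch through \eqref{eq:suff}. The statements on optimal gains concern linear couplings and zero mismatch index.

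Local guarantees of a spectral gap are known in other fields. \.Zuk's criterion \cite{zuk} uses the spectra of neighbourhoods. Closest to our construction, Adler, K\"ohler and Peng \cite{akp} force expansion by a first-order formula describing a tree whose levels are generated recursively, and we borrow this idea. Their trees must be complete, so the admissible sizes grow geometrically. Expanders that grow one node at a time appear in \cite{dsv,dex}, but they rewire existing links and rely on a protocol being followed, not on a local test. The new step here is a nearly optimal bound for \emph{every partially built} network (Lemma~\ref{lem:gap}). The recursion we use comes from arithmetic lattices \cite{lps,mozes,gm}; see \cite{bgv} for related Ramanujan towers. Theorem~\ref{thm:limit} combines the lifting principle of distributed computing \cite{angluin,fhk} with the standard link between expanders and property~$(\tau)$ \cite{lub}.

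We use the following notation. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or of a function on a finite set, and the cardinality of a set. A function is \emph{zero-sum} if its values add up to zero. The space of locally square-integrable signals on $[0,\infty)$ is $\Ltwoe$, with $\langle x,y\rangle_T:=\int_0^Tx^\top y\,dt$ and $\|x\|_T^2:=\langle x,x\rangle_T$.

\section{Preliminaries and Problem Formulation}
\subsection{Graph Theory}
A graph $\G=(\mathcal N,\mathcal E)$ is finite, simple, undirected and connected, with $n$ nodes and a weight $c_k>0$ on each edge $e_k$. An integer weight counts parallel links. The \emph{degree} of a node is the total weight of its edges. Let $D$ be an incidence matrix, $C:=\operatorname{diag}\{c_k\}$ and $L:=DCD^\top$. The algebraic connectivity $\lambda_2(\G)$ is the largest constant such that
\begin{equation}\label{eq:poincare}
f^\top Lf\ge\lambda_2(\G)\min_{z\in\mathbb R}|f-z|^2\quad\forall f\in\mathbb R^n,
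\end{equation}
with $\lambda_2=\infty$ if $n=1$. If the edges leaving a proper nonempty set $B\subset\mathcal N$ have total weight $c(B)$, then the indicator of $B$ gives
\begin{equation}\label{eq:cut}
\lambda_2(\G)\le\frac{n\,c(B)}{|B|\,(n-|B|)}.
\end{equation}

Fix an integer $R\ge1$, and call a cycle \emph{short} if it has at most $2R+1$ edges. Let $\Gamma_R(\G)$ be the fundamental group of $\G$ modulo all short cycles. A graph $\mathcal H$ is an \emph{$R$-cover} of $\G$ if some map $\phi:\mathcal H\to\G$ restricts, for every node $v$, to an isomorphism between the weighted subgraphs induced within $R$ hops of $v$ and of $\phi(v)$ (cf.\ \cite{djkk}). Equivalently, $\phi$ is a weight-preserving covering under which short cycles lift to cycles. Define
\[
\lambda^{(R)}(\G):=\inf\{\lambda_2(\mathcal H):\mathcal H\text{ is an $R$-cover of }\G\}.
\]

The edges outside a spanning tree give generators $g_1,\dots,g_t$ of $\Gamma_R(\G)$. By covering theory, $R$-covers correspond to transitive actions of $\Gamma_R(\G)$ on finite sets $\Omega$. The cover has node set $\mathcal N\times\Omega$. Its tree edges preserve the second coordinate, and the other edges apply the $g_j$ to it. For $|\Omega|\ge2$, let $\kappa(\Omega)$ be the minimum of $\sum_j|f\circ g_j-f|^2$ over zero-sum $f:\Omega\to\mathbb R$ with $|f|=1$. The group has \emph{property~$(\tau)$} if these numbers are bounded away from zero \cite{lub}.

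We also need a known family of permutations. Let $q$ be a prime with $q\equiv1$ or $9\pmod{20}$, so that $q\ge29$, and put
\begin{equation}\label{eq:theta}
m:=q+2,\quad\sigma:=\frac{1+2\sqrt q}{m},\quad\theta:=\sqrt5\,\sigma<1.
\end{equation}
Let $\A$ consist of $1$ and the $q+1$ integer quaternions whose coordinates have squares summing to $q$, with positive odd real part and even imaginary parts. Thus $|\A|=m$. Let $\X:=\{1\pm2\mathbf i,1\pm2\mathbf j,1\pm2\mathbf k\}$. A \emph{word} is a string over $\X$ in which no letter is followed by its conjugate. The set $\Wd_l$ of words of length $l$ has size $n_l$, where $n_0=1$ and $n_l=6\cdot5^{l-1}$ for $l\ge1$.

\begin{proposition}\cite{lps,lub,mozes,gm}\label{prop:lps}
For $a\in\A$ and $x\in\X$ there are unique $a(x)\in\X$ and $a|_x\in\A$ with $ax=\pm a(x)\,a|_x$. The recursion
\begin{equation}\label{eq:rec}
a(\emptyset)=\emptyset,\qquad a(xw)=a(x)\,a|_x(w)
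\end{equation}
defines a permutation of each $\Wd_l$. The operator
\[
(M_lg)(w):=\frac1m\sum_{a\in\A}g(a(w)),\quad w\in\Wd_l,
\]
preserves zero-sum functions and satisfies $|M_lg|\le\sigma|g|$ on them.
\end{proposition}

\begin{proof}
We explain how this form follows from the literature. The factorisation is in \cite{mozes,gm}. Identify the quaternions over $\mathbb Z_5$ with $2\times2$ matrices. Modulo scalars, $\X$ generates a group acting simply transitively on the nodes of the $6$-regular tree of $\mathrm{PGL}_2(\mathbb Q_5)$, and $\X$ sends the base node $o$ to its neighbours \cite[Sec.~7.4]{lub}. Hence $w\mapsto wo$ identifies $\Wd_l$ with the sphere of radius $l$, which is the projective line over $\mathbb Z/5^l$. The elements of $\A$ fix $o$, so $awo=a(w)o$.

Since $q$ is a square modulo $5^l$, the set $\A\setminus\{1\}$ defines a Cayley multigraph of $\mathrm{PSL}_2(\mathbb Z/5^l)$. All its eigenvalues except the top one have modulus at most $2\sqrt q$; see \cite{lps,lub} and, for composite moduli, \cite[Sec.~2.2]{alon}. The group is transitive on the projective line, so this bound passes to $\Wd_l$.
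\end{proof}

\subsection{Problem Formulation}
Following \cite{source}, place a causal operator $G_i:\Ltwoe\to\Ltwoe$ at each node and consider
\begin{equation}\label{eq:net}
y_i=G_iu_i,\qquad U=-DC\,\Theta(D^\top Y+W).
\end{equation}
Here $U$ and $Y$ stack the inputs and outputs, $W$ stacks the link disturbances, and $\Theta$ applies a static map $\vartheta_k$ on edge $e_k$. The \emph{data} are numbers $0<\underline\alpha\le\overline\alpha$, a mismatch index $\nu\le0$ and an output passivity index $\gamma<0$.

\begin{assumption}\label{as:sector}
For each edge, $\vartheta_k(0)=0$ and $\underline\alpha\le\vartheta_k(x)/x\le\overline\alpha$ for all $x\ne0$.
\end{assumption}

\begin{assumption}\label{as:diss}
For each edge $e_k=(i,j)$ there is $\beta_k\in\mathbb R$ such that, for all $u,v\in\Ltwoe$ and $T\ge0$,
\begin{multline}\label{eq:diss}
\langle u-v,G_iu-G_jv\rangle_T\ge\nu(\|u\|_T^2+\|v\|_T^2)\\
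+\gamma\|G_iu-G_jv\|_T^2+\beta_k.
\end{multline}
\end{assumption}

A graph is \emph{synchronising} for the data if, for all agents and couplings satisfying these assumptions, there are $\rho,\epsilon\ge0$ such that every $\Ltwoe$ solution of \eqref{eq:net}, for every $W$, obeys
\begin{equation}\label{eq:aim}
\|D^\top Y\|_T\le\rho\|W\|_T+\epsilon\quad\forall T\ge0.
\end{equation}

Nodes and edge ends may carry \emph{labels}, such as port numbers or the multipliers of a distributed matrix inequality. The \emph{$R$-view} of a node is the rooted subgraph induced within $R$ hops of it, together with its weights, its labels and the number of neighbours of each of its nodes. Views are taken up to isomorphism. Thus agents are anonymous and are not told $n$.

\begin{definition}
A \emph{distributed condition of radius $R$} is a set of $R$-views. A labelled graph \emph{passes} if all its views lie in this set. The condition \emph{certifies} a graph if some labelling of it passes. It is \emph{sound} for the data if every graph that it certifies is synchronising.
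\end{definition}

\begin{definition}\label{def:pnp}
A distributed condition with finitely many labels is \emph{$(m,\Delta)$-plug-and-play} if a one-node graph passes, all passing graphs have integer weights and degrees at most $\Delta$, and every passing graph extends to another by adding one node of degree $m$, with all existing edges, weights and labels unchanged.
\end{definition}

\begin{remark}\label{rem:source}
The condition of \cite[Thm.~1]{source} has radius $1$ and no labels. Let $r_{ij}$ count the common neighbours of adjacent nodes $i,j$, and let $\bar r_{ij}$ count the other nodes adjacent to exactly one of them. For $\gamma\le0$ that condition implies $2+r_{ij}-\bar r_{ij}\ge1$, because $1+\underline\alpha_k^2\ge2\underline\alpha_k$ for the lower sector bound $\underline\alpha_k$ of the edge. Let $f$ be the distance from a fixed node and $L_0$ the unweighted Laplacian. On an edge with $f_i-f_j=1$,
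\[
(L_0f)_i-(L_0f)_j\ge2+r_{ij}-\bar r_{ij}\ge1.
\]
If no node has more than $r$ neighbours, then $|(L_0f)_i|\le r$, so the diameter is at most $2r$. This is a discrete Bonnet--Myers argument (cf.\ \cite{forman}).
\end{remark}

\section{Main Results}
We first relate synchronisation to $\lambda_2$ by a routine dissipativity estimate. Put
\[
\alpha:=\frac{\overline\alpha+\underline\alpha}2,\qquad
\varsigma:=\frac{\overline\alpha-\underline\alpha}{\overline\alpha+\underline\alpha}.
\]

\begin{lemma}\label{lem:spec}
(a) Suppose that $\lambda_2(\G)\ge\lambda>0$, all degrees are at most $\Delta$, and, with $s:=\varsigma\sqrt{2\Delta/\lambda}$,
\begin{equation}\label{eq:suff}
1-s-|\nu|\alpha\Delta(1+s)^2>\frac{|\gamma|}{\alpha\lambda}.
\end{equation}
Then $\G$ is synchronising, and $\rho$ depends only on the data, $\lambda$, $\Delta$ and a lower bound on the weights.

(b) If $\underline\alpha\lambda_2(\G)<|\gamma|$, then $\G$ is not synchronising.
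\end{lemma}

\begin{proof}
(a) Let $\xi:=\|LY\|_T$, so that $\langle Y,LY\rangle_T\le\xi^2/\lambda$. With $X:=D^\top Y+W$, write $\Theta(X)=\alpha(X+E)$, where $|E_k|\le\varsigma|X_k|$. Then $U=-\alpha(LY+Z)$ with $Z:=DC(W+E)$. Since $L\preceq2\Delta I$,
\[
\|Z\|_T\le s\xi+\omega,\qquad\omega:=2\sqrt{2\Delta}\,\|C^{1/2}W\|_T.
\]
Summing \eqref{eq:diss} with weights $c_k$ and setting $\bar\beta:=\sum_kc_k\beta_k$ gives
\[
\langle U,LY\rangle_T\ge\nu\Delta\|U\|_T^2+\gamma\langle Y,LY\rangle_T+\bar\beta.
\]
Therefore
\begin{multline*}
\alpha\xi\big((1-s)\xi-\omega\big)\le|\nu|\Delta\alpha^2\big((1+s)\xi+\omega\big)^2\\
+|\gamma|\xi^2/\lambda+|\bar\beta|.
\end{multline*}
By \eqref{eq:suff}, the coefficient of $\xi^2$ is larger on the left than on the right. Hence $\xi$ is at most a constant multiple of $\omega+|\bar\beta|^{1/2}$. Since $\|C^{1/2}D^\top Y\|_T\le\xi/\sqrt\lambda$, this yields \eqref{eq:aim}.

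(b) The agents $\dot y_i=|\gamma|y_i+u_i$, $y_i(0)=0$, satisfy \eqref{eq:diss} with $\beta_k=0$. Take $\vartheta_k(x)=\underline\alpha x$ and an eigenvector $f$ of $L$ for $\lambda_2$. Let $W=D^\top f$ on $[0,1]$ and $W=0$ afterwards. Then $Y=\zeta f$, where $\zeta(1)\ne0$ and $\dot\zeta=(|\gamma|-\underline\alpha\lambda_2)\zeta$ after time $1$. This contradicts \eqref{eq:aim}.
\end{proof}

For any $\gamma$, $\lambda$ and $\Delta$, inequality \eqref{eq:suff} holds when $\alpha>|\gamma|/\lambda$ and $\varsigma,|\nu|$ are small enough.

\subsection{A Plug-and-Play Condition}
Fix $q$ as in \eqref{eq:theta}. The condition $\mathsf P_q$ requires the following labelling. Each node $v$ is either marked as a \emph{root}, or has a colour $x(v)\in\X$ and $m$ ports indexed by $\A$. Port $a$ is attached to a neighbour $p_a(v)$, and the weight of each edge is the number of ports that use it. We call $p_1(v)$ the \emph{parent} of $v$, and $v$ its \emph{child}. In addition:
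\begin{itemize}
\item[(P1)] Children of the same node have distinct colours, and no child has the conjugate of its parent's colour.
\item[(P2)] If $p_1(v)$ is a root, then $p_a(v)=p_1(v)$ for all $a$. Otherwise, with $y:=x(p_1(v))$, each $p_a(v)$ has colour $a(y)$ and parent $p_{a|_y}(p_1(v))$.
\end{itemize}
These requirements have radius $2$. They do not ask for a root to exist or to be unique, since no agent could check this.

Call a finite nonempty set $S$ of words \emph{closed} if $xw\in S$ implies $a(w)\in S$ for all $a\in\A$. Let $\G(S)$ be the labelled graph on $S$ in which the empty word is the root, and $xw$ has colour $x$ and ports $p_a(xw)=a(w)$.

\begin{lemma}\label{lem:models}
The labelled graphs that pass $\mathsf P_q$ are exactly the graphs $\G(S)$ with $S$ closed.
\end{lemma}

\begin{proof}
Each $\G(S)$ passes by \eqref{eq:rec}. Conversely, consider a passing graph. Let the address $\ad(v)$ list the colours of $v,p_1(v),p_1^2(v),\dots$ until a root is reached. By (P1) it is a finite or infinite word.

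Fix a non-root node $v$ and $a\in\A$. Put $v_j:=p_1^j(v)$, $a_0:=a$ and $a_{j+1}:=a_j|_{x(v_{j+1})}$. By (P2) and induction,
\[
p_1^j(p_a(v))=p_{a_j}(v_j)
\]
as long as $v_j$ is not a root. This node equals $v_{j+1}$ if $v_{j+1}$ is a root, and has colour $a_j(x(v_{j+1}))$ otherwise. Hence
\begin{equation}\label{eq:addr}
\ad(p_a(v))=a\big(\ad(p_1(v))\big),
\end{equation}
and $v$ and $p_a(v)$ descend either from the same root or from none. As the graph is connected, either all nodes descend from one root or there is no root. In the first case $\ad$ is injective by (P1), and \eqref{eq:addr} identifies the graph with some $\G(S)$.

Suppose that there is no root. Let $Q$ be the finite set of all addresses and $P\subseteq Q$ the set of addresses of parents. Each address consists of one of five letters followed by an element of $P$, so $|Q|\le5|P|$. By \eqref{eq:addr}, $a(P)\subseteq Q$ for all $a$. For large $l$, truncation embeds $Q$ in $\Wd_l$, and it commutes with each $a$. Then $M_l1_Q=1$ on $P$, where $1_Q$ is the indicator of $Q$. Proposition~\ref{prop:lps} gives
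\[
|Q|/5\le|P|\le|M_l1_Q|^2\le|Q|^2/n_l+\sigma^2|Q|.
\]
Letting $l\to\infty$ gives $\theta\ge1$, contrary to \eqref{eq:theta}.
\end{proof}

A closed set may have many incomplete levels, filled very unevenly. The next lemma shows that this never creates a bottleneck.

\begin{lemma}\label{lem:gap}
For every closed set $S$,
\[
\lambda_2(\G(S))\ge\lambda_*:=m\Big(\frac{1-\theta}{1+\theta}\Big)^2.
\]
\end{lemma}

\begin{proof}
Let $S_l:=S\cap\Wd_l$. For $g:\Wd_l\to\mathbb R$, define $Kg:\Wd_{l+1}\to\mathbb R$ by $(Kg)(xw):=(M_lg)(w)$. The operator $K$ preserves constants. For $l\ge1$ every word has five children, so $K$ preserves zero-sum functions and satisfies $|Kg|\le\theta|g|$ on them. Since $S$ is closed, the values of $Kg$ on $S_{l+1}$ depend only on the values of $g$ on $S_l$. We are therefore free to choose $g$ at the unoccupied words.

Let $f:S\to\mathbb R$ have restriction $f_l$ to $S_l$. Put $h_l:=f_l-Kf_{l-1}$ on $S_l$ for $l\ge1$, and $|h|^2:=\sum_l|h_l|^2$. The Cauchy--Schwarz inequality gives
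\begin{equation}\label{eq:energy}
f^\top Lf=\sum_{v\in S\setminus\{\emptyset\}}\sum_{a\in\A}\big(f(v)-f(p_a(v))\big)^2\ge m|h|^2.
\end{equation}

The densities $|S_l|/n_l$ are non-increasing, because the parent of each element of $S$ is in $S$. Let $J\ge0$ be the last level of density greater than $3/4$. We write $h_l=g_l+b_l$ on $S_l$, where $b_l$ is a constant and $g_l$ is zero-sum on all of $\Wd_l$, as follows.
\begin{itemize}
\item For $1\le l\le J$, let $b_l$ be the mean of $h_l$ on $S_l$, and let $g_l=0$ outside $S_l$. Then $|g_l|\le|h_l|$.
\item For $l>J$, let $b_l=0$, and give $g_l$ the constant value outside $S_l$ that makes it zero-sum. Then
\[
|g_l|^2\le|h_l|^2\Big(1+\frac{|S_l|}{n_l-|S_l|}\Big)\le4|h_l|^2.
\]
\end{itemize}
Set $g_0:=0$, $z:=f(\emptyset)+\sum_{j\ge1}b_j$ and $t_l:=\sum_{j>l}b_j$. Iterating $f_l=Kf_{l-1}+g_l+b_l$ shows that, on $S_l$,
\begin{equation}\label{eq:split}
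f_l-z=(g_l-t_l)+\sum_{j<l}K^{l-j}g_j.
\end{equation}

On level $l$, the last sum has norm at most $2\sum_{1\le j<l}\theta^{l-j}|h_j|$. By Young's convolution inequality, its norm over all of $S$ is at most $2\theta|h|/(1-\theta)$.

Next, $g_l$ is orthogonal on $S_l$ to the constant $t_l$. Indeed, $g_l$ is zero-sum on $S_l$ for $l\le J$, and $t_l=0$ for $l>J$. The squared norm over $S$ of the first term in \eqref{eq:split} is therefore
\begin{equation}\label{eq:first}
|h|^2-\sum_{l\ge1}|S_l|b_l^2+\sum_{l\ge0}|S_l|t_l^2.
\end{equation}
For $l<j\le J$ we have $|S_l|\le5^{l-j}n_j\le\frac43\,5^{l-j}|S_j|$, so
\[
|S_l|^{1/2}|t_l|\le\sqrt{4/3}\sum_{j>l}5^{-(j-l)/2}|S_j|^{1/2}|b_j|.
\]
This convolution kernel has sum $\sqrt{4/3}/(\sqrt5-1)<1$. Thus $\sum_l|S_l|t_l^2\le\sum_l|S_l|b_l^2$, and \eqref{eq:first} is at most $|h|^2$. Altogether,
\[
|f-z|\le\Big(1+\frac{2\theta}{1-\theta}\Big)|h|=\frac{1+\theta}{1-\theta}\,|h|.
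\]
The claim follows from \eqref{eq:energy} and \eqref{eq:poincare}.
\end{proof}

\begin{theorem}\label{thm:pnp}
Let $q$ be a prime with $q\equiv1$ or $9\pmod{20}$, and let $m=q+2$. Then $\mathsf P_q$ is an $(m,6m)$-plug-and-play condition of radius $2$. Every graph that it certifies satisfies $\lambda_2\ge\lambda_*>0$, and
\[
\lambda_*\ge m-20\sqrt m.
\]
The condition is sound for all data satisfying \eqref{eq:suff} with $\lambda=\lambda_*$ and $\Delta=6m$, with a gain $\rho$ independent of the network.

Conversely, a graph with $n\ge2$ nodes, one of which has degree $m$, satisfies $\lambda_2\le mn/(n-1)$. It is not synchronising if $\underline\alpha mn/(n-1)<|\gamma|$.
\end{theorem}

\begin{proof}
Each $a\in\A$ permutes each level. Hence a nonempty word receives at most $5m$ ports besides its own $m$, and the root receives at most $6m$.

Call a word $xw\notin S$ a \emph{vacancy} of a closed set $S$ if $a(w)\in S$ for all $a$. A shortest word outside $S$ is a vacancy. Adding it keeps $S$ closed, creates a node of degree $m$ and changes nothing else. With Lemma~\ref{lem:models}, this verifies Definition~\ref{def:pnp}.

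The bound on $\lambda_2$ and soundness follow from Lemmas~\ref{lem:spec}--\ref{lem:gap}. Moreover, since $q\ge29$,
\[
\lambda_*\ge m(1-4\theta)=m-4\sqrt5(1+2\sqrt q)\ge m-20\sqrt m.
\]
The converse follows from \eqref{eq:cut} with $|B|=1$ and Lemma~\ref{lem:spec}(b).
\end{proof}

\begin{remark}
For linear couplings, $\nu=0$ and large networks, the gain required by $\mathsf P_q$ is within a factor $1+O(m^{-1/2})$ of that required by any design with $m$ links per newcomer, even one with central verification and unbounded degrees.

An agent $w$ recognises a vacancy $xw$ within two hops, since for $w\ne\emptyset$ the words $a(w)$ are children of the nodes at its ports. Distinct vacancies can be filled simultaneously. Any non-root agent that receives no port can leave, and a longest word is such an agent when $n\ge2$. Any other agent can leave if such an agent takes over its position.
\end{remark}

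At the cost of a larger radius and a smaller gap, the number of links can be reduced to the minimum. An \emph{$(m,\Delta)$-growth sequence} is an infinite sequence of graphs $\G_1,\G_2,\dots$ with integer weights and degrees at most $\Delta$, in which $\G_1$ is a single node and $\G_{n+1}$ is $\G_n$ with one new node of degree $m$.

\begin{theorem}\label{thm:budget}
For any positive integers $m,\Delta$ and any $\gamma<0$, the following are equivalent.
\begin{enumerate}
\item[(i)] For some data with this $\gamma$, all members of some $(m,\Delta)$-growth sequence are synchronising.
\item[(ii)] $m\ge2$ and $\Delta\ge2m+1$.
\item[(iii)] Some $(m,\Delta)$-plug-and-play condition is sound for some data with this $\gamma$, with $\nu<0$ and with $\underline\alpha<\overline\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (i).

Assume (i). By Lemma~\ref{lem:spec}(b), $\inf_n\lambda_2(\G_n)>0$. If $m=1$, then $\G_n$ is a tree with unit weights. The largest branch at its centroid has between $(n-1)/\Delta$ and $n/2$ nodes, so \eqref{eq:cut} gives $\lambda_2(\G_n)\le2\Delta/(n-1)$. If $\Delta\le2m$, the edges leaving the first $n$ nodes of $\G_{2n}$ have total weight at most $\Delta n-2m(n-1)\le2m$, so $\lambda_2(\G_{2n})\le4m/n$. Both cases are impossible, which proves (ii).

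Assume (ii). Use $q=29$, write $\A=\{a_1=1,a_2,\dots,a_{31}\}$, and let $N:=31+6(m+30)$. Replace each word $v$ by a \emph{chain} of nodes $v^1,\dots,v^N$, which join in this order. For $v\ne\emptyset$:
\begin{itemize}
\item $v^1$ sends $m$ unit links to the chain of $p_1(v)$;
\item for $2\le j\le31$, the node $v^j$ sends $m-1$ links to $v^{j-1}$ and one link to the chain of $p_{a_j}(v)$;
\item for $j>31$, the node $v^j$ sends $m$ links to $v^{j-1}$.
\end{itemize}
In the root chain, each node after the first sends $m$ links to its predecessor. Chains are connected because $m\ge2$. Number the $m+30$ links sent out of a chain. A link arriving at a given chain is determined by its number and the colour of the sending word. Reserve one of the last $6(m+30)$ nodes to receive each such pair. All degrees are then at most $2m+1$.

Let $\mathcal F$ consist of the initial segments of the root chain, and of the graphs formed by the full chains of a closed set $S$ together with proper initial segments of the chains of some of its vacancies. Every member of $\mathcal F$ extends within $\mathcal F$ by one node of degree $m$.

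Label each node by its index $j$ and by the colour or root mark of its word, and label the links by their roles. Within a radius depending only on $m$, the nodes can check that:
\begin{itemize}
\item they lie in full or partial chains wired as above;
\item partial chains receive no links;
\item the full chains satisfy (P1) and (P2);
\item the partial non-root chains begin distinct vacancies of their parents.
\end{itemize}
Suppose that a graph passes these checks. A partial root chain is then the whole graph. Otherwise the full chains form a connected graph, because the targets of a vacancy are joined to its parent through full chains. By Lemma~\ref{lem:models}, the graph belongs to $\mathcal F$. Hence these checks form an $(m,\Delta)$-plug-and-play condition.

It remains to bound $\lambda_2$ on $\mathcal F$. Initial segments of the root chain are finite in number. In any other member, merge each partial chain with the chain of its parent. This gives connected parts of at most $7N$ nodes, indexed by $S$, and adjacent words index adjacent parts. Given a function $f$ on the nodes, put $F(v):=f(v^1)$ for $v\in S$. Join $v^1$ by a shortest path to each node of its part, and to $w^1$ for each word $w\in S$ adjacent to $v$. These paths have bounded length, and each edge lies on boundedly many of them. Writing $L_S$ for the Laplacian of $\G(S)$, we obtain a constant $B$, depending only on $m$, such that for all $z\in\mathbb R$
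\[
F^\top L_SF\le Bf^\top Lf,\quad
|f-z|^2\le B\big(|F-z|^2+f^\top Lf\big).
\]
Lemma~\ref{lem:gap} now gives $\lambda_2\ge\lambda>0$ throughout $\mathcal F$. Choosing data that satisfy \eqref{eq:suff} proves (iii).
\end{proof}

\subsection{The Limits of Distributed Conditions}
The topologies above are designed. The next result shows that some design is unavoidable, by identifying all graphs that can be certified.

\begin{theorem}\label{thm:limit}
Fix the data and a radius $R\ge1$.
\begin{enumerate}
\item[(a)] There is a sound condition of radius $R$, with unrestricted labels, that certifies exactly the graphs all of whose $R$-covers are synchronising. No sound condition of radius $R$ certifies any other graph.
\item[(b)] A graph $\G$ cannot be certified at radius $R$ if $\underline\alpha\lambda^{(R)}(\G)<|\gamma|$. It can if $\lambda^{(R)}(\G)>0$ and \eqref{eq:suff} holds with $\lambda=\lambda^{(R)}(\G)$ and $\Delta$ its largest degree. For $\underline\alpha=\overline\alpha$ and $\nu=0$, the critical gain is thus $|\gamma|/\lambda^{(R)}(\G)$.
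\item[(c)] $\lambda^{(R)}(\G)>0$ if and only if $\Gamma_R(\G)$ has property~$(\tau)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A passing labelling of $\G$ pulls back to any $R$-cover without changing any view. A sound condition can therefore certify $\G$ only if all its $R$-covers are synchronising.

For each graph $\G$ with this property, label node $i$ by the pair $(\G,i)$. Let the condition consist of all views so obtained. If $\mathcal H$ passes, then by connectedness all its nodes name the same graph $\G$. The second entries of the labels exhibit $\mathcal H$ as an $R$-cover of $\G$, so $\mathcal H$ is synchronising.

(b) Covers preserve degrees, so this follows from (a) and Lemma~\ref{lem:spec}.

(c) Positivity does not depend on the weights, so take them equal to $1$. Consider the cover on $\mathcal N\times\Omega$ with $|\Omega|\ge2$. Functions of the second coordinate alone show that its connectivity is at most $\kappa(\Omega)/n$.

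Conversely, let $F$ be a function on the cover, let $I$ be its Laplacian quadratic form, and put $F_i:=F(i,\cdot)$. Summing along the spanning tree gives $|F_i-F_1|\le\sqrt{nI}$. Using also the edge that defines $g_j$ gives $|F_1\circ g_j-F_1|\le3\sqrt{nI}$. If $z$ is the mean of $F_1$, then $|F_1-z|^2\le9ntI/\kappa(\Omega)$, and hence
\[
|F-z|^2\le2n^2\big(1+9t/\kappa(\Omega)\big)I.
\]
So the connectivities of the covers are bounded away from zero exactly when the numbers $\kappa(\Omega)$ are.
\end{proof}

\begin{remark}
Unique identifiers do not remove the obstruction if the labels must pass under every assignment of identifiers. Each view in a cover is then a view of $\G$ under some assignment. Trusted knowledge of $n$, and labels that depend on the identifiers, lie outside our model.
\end{remark}

\begin{corollary}\label{cor:holes}
(a) If the short cycles do not span the real cycle space of $\G$, then $\lambda^{(R)}(\G)=0$. No sound condition of radius $R$ certifies $\G$, whatever the gains.

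(b) If $\G$ is planar and the short cycles do span, then $\lambda^{(R)}(\G)=\lambda_2(\G)$.

(c) For fixed $d\ge3$, with probability tending to one, a uniformly random $d$-regular graph on $n$ nodes has $\lambda^{(R)}=0$ for all $R\le\frac12\log_{d-1}n$.
\end{corollary}

\begin{proof}
(a) The abelianisation of $\Gamma_R(\G)$ is infinite, so the group maps onto $\mathbb Z$ and acts transitively on every $\mathbb Z/N$. The function $j\mapsto\cos(2\pi j/N)$ gives $\kappa(\mathbb Z/N)=O(N^{-2})$.

(b) Give the edges generic lengths in $[1,1+1/(2R+2)]$, so that shortest paths are unique. Call a cycle \emph{geodesic} if it contains the shortest path between any two of its nodes. Any other cycle splits along such a path into two closed walks of smaller length, and so is a sum of cycles of smaller length. A cycle of smaller length than a short cycle is itself short. By induction, the short geodesic cycles span the cycle space.

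Two distinct geodesic cycles meet in a path, a node or not at all. In a plane drawing, the sets of faces they enclose are therefore nested or disjoint. Identify each cycle with the indicator of its enclosed faces. Since the short geodesic cycles span, each bounded face is enclosed by one of them, and no two faces are enclosed by exactly the same ones. Each of these cycles thus encloses at most one face that no smaller one encloses.

In the fundamental group, a cycle is a product of conjugates of the boundaries of its enclosed faces, each taken once. By induction from the innermost cycles, every bounded face has trivial boundary in $\Gamma_R(\G)$. This group is therefore trivial, and $\G$ is its own only $R$-cover.

(c) In the pairing model \cite{wormald}, the expected number of $j$-cycles is at most $(1+o(1))(d-1)^j/(2j)$, uniformly for $j=O(\log n)$. The expected number of short cycles is thus $O(n/\log n)$, whereas the cycle space has dimension at least $(d/2-1)n$. The pairing is simple with probability bounded away from zero, and then connected with probability tending to one. Markov's inequality and (a) complete the proof.
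\end{proof}

No test like that of Corollary~\ref{cor:holes}(a)--(b) exists for general graphs. Call a family of conditions \emph{computable} if its labels are finite strings and an algorithm decides, from rational data and a unit-weight view, whether the view is accepted.

\begin{corollary}\label{cor:undec}
Fix $R\ge1$. It is undecidable whether a unit-weight graph has $\lambda^{(R)}>0$. Moreover, for every computable family of sound conditions of radius $R$, some graph with $\lambda^{(R)}=\lambda_2$ is not certified for any rational data.
\end{corollary}

\begin{proof}
Bridson and Wilton \cite[Thm.~A]{bw} give a recursive sequence of finitely presented groups $P_j$ such that the set $\mathcal J$ of indices for which $P_j$ has a proper subgroup of finite index is recursively enumerable but not recursive.

Compute a finite two-dimensional simplicial complex whose fundamental group is the free product $P_j*P_j$. Subdivide it barycentrically, a number of times depending only on $R$, so that each short cycle lies in the open star of an original vertex. Let $\G_j$ be the resulting $1$-skeleton. Triangles are short and short cycles are contractible, so $\Gamma_R(\G_j)=P_j*P_j$.

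If $j\notin\mathcal J$, every action of this group on a finite set is trivial, and $\lambda^{(R)}(\G_j)=\lambda_2(\G_j)$. If $j\in\mathcal J$, the group maps onto $F*F$ for a nontrivial finite group $F$. The kernel of $F*F\to F\times F$ is free of rank $(|F|-1)^2$. Hence a subgroup of finite index in $\Gamma_R(\G_j)$ maps onto $\mathbb Z$. The corresponding $R$-cover satisfies Corollary~\ref{cor:holes}(a). Since $R$-covers compose, $\lambda^{(R)}(\G_j)=0$. This proves the first claim.

For a computable sound family, the indices $j$ such that $\G_j$ is certified for some rational data form a recursively enumerable set. It is disjoint from $\mathcal J$ by Theorem~\ref{thm:limit}(b). It cannot be the whole complement, because $\mathcal J$ is not recursive.
\end{proof}

\section{A Case Study: Goodwin Oscillators}
Consider the oscillators of \cite[Sec.~IV]{source},
\begin{align*}
\dot x_{i,1}&=-0.5x_{i,1}+(1+x_{i,3}^{14})^{-1}+b_iu_i,\\
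\dot x_{i,2}&=-x_{i,2}+1.5x_{i,1},\\
\dot x_{i,3}&=-x_{i,3}+1.5x_{i,2},\qquad y_i=x_{i,1},
\end{align*}
with input gains satisfying $|b_i-1|\le\tilde b$. Apply \cite[Prop.~2]{source} with the free parameters $\theta$ and $\theta_3$ of that result set to $14$ and $1.5$. Then Assumption~\ref{as:diss} holds with $\nu=-\tilde b^2/28$ and $\gamma=-28.2$, after rounding down.

First let $\tilde b=0.05$ and take any couplings in the sector $[4.9,5.1]$. For $q=101$ we have $m=103$, $\Delta=618$ and $\lambda_*>14.2$. With $\lambda=14.2$, the two sides of \eqref{eq:suff} are approximately $0.425$ and $0.397$. By Theorem~\ref{thm:pnp}, every network that passes $\mathsf P_{101}$ synchronises. Oscillators can be added indefinitely without retuning, and the disturbance gain $\rho$ stays bounded.

Next let $\tilde b=0.2$, as in \cite{source}, and take unit weights and the sector $[44,46]$. For a ring of six oscillators, $\lambda_2=1$ and $\Delta=2$, and the two sides of \eqref{eq:suff} are approximately $0.815$ and $0.627$. The ring synchronises. By Theorem~\ref{thm:limit} and Corollary~\ref{cor:holes}, this can be certified from the data at radius $3$, but by no sound condition of radius $2$.

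Finally, a large random $6$-regular graph has $\lambda_2\ge1.5$ with probability tending to one \cite{friedman}. For the same data, the two sides of \eqref{eq:suff} are approximately $0.501$ and $0.418$, so it synchronises too. Yet, with probability tending to one, no sound condition of radius at most $\frac12\log_5n$ certifies it.

\section{Conclusion}
Agents with a shortage of output passivity can be synchronised in a sparse, growing network under local checks alone, provided that the topology is designed and the sector and mismatch satisfy \eqref{eq:suff}. Local verification works for exactly the link budgets available to a central planner, and a two-hop condition attains the optimal connectivity to leading order in the number of links per newcomer. For a prescribed network of anonymous agents, what can be certified is determined by its finite local covers. Without property~$(\tau)$, no choice of gains makes local certification possible.

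\end{document}
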